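# Why Can't Skills Beat Incompressibility? Shorter Proofs of the Limits of Temporal Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Skills let a reinforcement learning (RL) agent take many actions in one decision. Li, Poesia and Solar-Lezama (2024) proved that in deterministic sparse-reward environments, the gain from skills is limited by the incompressibility of solutions. We prove their main theorem, at full strength, by one application of Jensen's inequality to a geometric series. We also simplify the proofs of its two counterparts for exploration. A first-step equation shows that their exploration bound is tight for every positive discount, which removes one of their hypotheses. A classical two-case argument from renewal theory replaces the long induction behind their bound for macroactions. All proofs are self-contained.

## 1. Introduction

When rewards are sparse, an RL agent must make many correct decisions before it receives any feedback. *Skills* (Sutton et al., 1999) shorten such chains of decisions, at the price of a larger action space. Methods such as LOVE (Jiang et al., 2022) and ReuseRL (Xu et al., 2026) choose skills by compressing successful trajectories, which suggests that skills are of little use when those trajectories cannot be compressed.

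Li, Poesia and Solar-Lezama (2024), henceforth LPS, turned this suggestion into a theorem. Their Theorem 4.2 bounds the improvement in learning difficulty under any set of deterministic skills in terms of an incompressibility measure. It is the headline claim of their abstract, and we call it the main theorem. Their Theorems 5.2 and 5.7 give corresponding limits for exploration. The latter is proved in a stronger form, Theorem F.8, by the longest argument in their paper.

The tools we use are old. Bounding entropy through an exponentially weighted sum over words is a standard technique for one-to-one codes (Rissanen, 1982; Merhav, 2025). Our renewal estimate comes from the theory of regenerative events (Kingman, 1964; Davidson, 1968; Blackwell & Freedman, 1968). We use them to make the following contributions:

- We prove the main theorem in one chain of inequalities, by choosing weights that already contain its final constant (Section 4). The original proof is short and rests on the same convexity, so the saving here is modest: the second of its two stages is no longer needed.
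- We give a simpler construction showing that the exploration bound is tight. It works for all $0<\delta<1$, whereas LPS require $\delta>\max_s p(s)$ (Section 5).
- We prove the strong form of the macroaction bound without induction or auxiliary states (Section 5). This is the largest saving.

Appendix A compares our arguments with earlier ones. Appendix B contains the proofs, and Appendix C recovers the variants that LPS derive from the proofs we replace.

## 2. Preliminary Definitions

The definitions in this paper are those of LPS. Logarithms are natural, and $\mathrm H$ denotes Shannon entropy.

**Definition 2.1.** A *deterministic sparse-reward MDP (DSMDP)* $\mathcal M=(S,A,T,g)$ consists of states $S$, a finite nonempty set of actions $A$, a goal $g\in S$, and transitions $T:(S\setminus\{g\})\times A\to S$.

**Definition 2.2.** A *solution* to $s\ne g$ is a nonempty action sequence that, started at $s$, first reaches $g$ at its last step. We write $\mathrm{Sol}_{\mathcal M}(s)$ for the set of solutions. If it is nonempty, $s$ is *solvable*, and $d_{\mathcal M}(s)$ is the least length of a solution. The DSMDP is *solution-separable* if distinct states have disjoint solution sets.

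**Definition 2.3.** A *skill* $z$ assigns to each state $s$ a finite, possibly empty, action sequence $z(s)$. A *macroaction* is a skill whose output is one fixed sequence of length at least 2.

**Definition 2.4.** Let $Z$ be a finite multiset of skills in $\mathcal M_0=(S,A_0,T_0,g)$. The *skill augmentation* $\mathcal M_+$ has the same states and goal, and its actions are the multiset union $A_+=A_0\cup Z$. Taking $z\in Z$ at $s$ executes $z(s)$. If $g$ is reached before $z(s)$ ends, the transition is undefined and is not part of any solution. If all skills in $Z$ are macroactions, $\mathcal M_+$ is a *macroaction augmentation*.

Subscripts $0$ and $+$ refer to $\mathcal M_0$ and $\mathcal M_+$. Throughout, $p$ is a probability distribution on solvable states, and
$$a=|A_0|,\qquad b=|A_+|,\qquad L_0=\mathbb E_{s\sim p}[d_0(s)],\qquad L_+=\mathbb E_{s\sim p}[d_+(s)].$$
Note that $b\ge a$ and $L_+\le L_0$.

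## 3. Two Measures of RL Difficulty

LPS measure the cost of learning from experience separately from the cost of collecting that experience.

**Definition 3.1.** The *$p$-learning difficulty* of $\mathcal M$ is
$$J_{\rm learn}(\mathcal M;p)=|A|\,\mathbb E_{s\sim p}[d_{\mathcal M}(s)].$$

**Definition 3.2.** For $0\le\delta<1$, the *$\delta$-discounted $p$-exploration difficulty* of $\mathcal M$ is
$$J_{\rm explore}(\mathcal M;p,\delta)=\mathbb E_{s\sim p}[-\log q_{\mathcal M,\delta}(s)],\qquad q_{\mathcal M,\delta}(s)=\sum_{\sigma\in\mathrm{Sol}_{\mathcal M}(s)}\Big(\frac{1-\delta}{|A|}\Big)^{|\sigma|}.$$

Here $q_{\mathcal M,\delta}(s)\in[0,1]$ is the success probability of an agent that quits with probability $\delta$ before each step and otherwise acts uniformly at random.

## 4. Skills and Learning from Experience

Skills shorten solutions, but there are only $b^n$ action sequences of length $n$. Solutions with high entropy therefore cannot be short on average. The following quantity measures this obstruction.

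**Definition 4.1.** Suppose $a>1$. Choose a shortest solution in $\mathcal M_+$ for each solvable state, and let $P_+$ be the distribution of the solution chosen for $s\sim p$. The *$A_+$-merged $p$-incompressibility* is
$$\mathrm{IC}_{A_+}(\mathcal M_0;p)=\sup_{0<\varepsilon<1}\frac{\mathrm H[P_+]-\log\frac{1-\varepsilon}{\varepsilon}}{L_0\log\frac{a}{1-\varepsilon}}.\tag{1}$$

LPS choose the solutions to maximize $\mathrm H[P_+]$. The theorem holds for every choice.

**Theorem 4.2** (Main theorem; LPS Theorem 4.2). *Let $\mathcal M_+$ be any skill augmentation of a DSMDP $\mathcal M_0$ with $|A_0|>1$. Then, whenever the ratio on the left is defined,*
$$\frac{J_{\rm learn}(\mathcal M_+;p)}{J_{\rm learn}(\mathcal M_0;p)}\ \ge\ \frac{|A_+|\log|A_0|}{|A_0|\log|A_+|}\;\mathrm{IC}_{A_+}(\mathcal M_0;p).$$

The idea of our proof is to treat $\theta=\log b/\log a$ as an exponent. One augmented action carries as much information as $\theta$ base actions. The denominator of (1) gives each base action the weight $(1-\varepsilon)/a$, so we give each augmented action the weight $((1-\varepsilon)/a)^\theta$. The total weight of all nonempty sequences is then at most $(1-\varepsilon)/\varepsilon$, the constant in the numerator of (1). Jensen's inequality turns this bound directly into the theorem.

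There is little left to remove. Consider the *word environment*, whose states are the finite words over $A_0$ together with an absorbing dead state. The goal is the empty word. An action deletes the first letter if it matches that letter, and otherwise leads to the dead state, so each nonempty word is its own unique solution. With no skills added, Theorem 4.2 here is exactly Gibbs' inequality for the reference distributions $\varepsilon(1-\varepsilon)^{|\sigma|-1}a^{-|\sigma|}$. Any proof must therefore establish at least that case of Gibbs' inequality.

## 5. Skills and Exploration

In this section $p$ is a probability mass function. The first bound concerns arbitrary skills.

**Definition 5.1.** For $0<\delta<1$, the *solution density* of $\mathcal M$ is $D(\mathcal M;\delta)=\frac{\delta}{1-\delta}\sum_{s\ne g}q_{\mathcal M,\delta}(s)$.

**Theorem 5.2** (LPS Theorem 5.2, with tightness for all $\delta$). *For every skill augmentation $\mathcal M_+$ of a DSMDP $\mathcal M_0$ and every $0<\delta<1$,*
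$$J_{\rm explore}(\mathcal M_+;p,\delta)+\log\Big(\frac{1-\delta}{\delta}D(\mathcal M_+;\delta)\Big)\ \ge\ \mathrm H[p].\tag{2}$$
*If $S$ is finite, there are skill augmentations for which the two sides are arbitrarily close.*

Equality in (2) only requires the success probabilities to be proportional to $p$. We are free to make them all small, and then each is nearly linear in the number of skills that solve the state.

The second bound shows that macroactions harm exploration when solutions of each length look uniformly random. To state it, we split states by solution length.

**Definition 5.3.** Let $\mathcal M_0$ be solution-separable, and put
$$\tilde q_0(s,l)=a^{-l}\,\big|\{\sigma\in\mathrm{Sol}_0(s):|\sigma|=l\}\big|.$$
A *length splitting* of $p$ is a distribution $\tilde p$ on the pairs $(s,l)$ with $\tilde q_0(s,l)>0$ whose first marginal is $p$. Writing $\lambda$ for its second marginal, define
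$$\Delta(\tilde p)=\mathbb E_{(s,l)\sim\tilde p}\Big[\log\frac{\tilde p(s,l)}{\lambda(l)\,\tilde q_0(s,l)}\Big].$$

Separability gives $\sum_s\tilde q_0(s,l)\le1$, so $\Delta(\tilde p)\in[0,\infty]$. LPS call $\tilde p$ a solution-length-separated additive extension of $p$, and $\Delta(\tilde p)$ is the KL-divergence term in their bound.

**Theorem 5.4** (LPS Theorem F.8). *Let $\mathcal M_+$ be a macroaction augmentation of a solution-separable DSMDP $\mathcal M_0$, and let $x=a/b$. Then some length splitting $\tilde p$ of $p$ satisfies*
$$\begin{aligned}J_{\rm explore}(\mathcal M_+;p,0)+\Delta(\tilde p)&\ge J_{\rm explore}(\mathcal M_0;p,0)-\log(1-x+x^2)\\&\ge J_{\rm explore}(\mathcal M_0;p,0)+x(1-x).\end{aligned}$$

**Corollary 5.5** (LPS Theorem 5.7). *In Theorem 5.4, assume also that:*

1. *every nonempty base action sequence solves some state;*
2. *all solutions in $\mathcal M_0$ to any one state have the same length;*
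3. *among states with a given solution length, $p(s)$ is proportional to $|\mathrm{Sol}_0(s)|$.*

*Then $J_{\rm explore}(\mathcal M_+;p,0)\ge J_{\rm explore}(\mathcal M_0;p,0)+x(1-x)$.*

The first inequality in Theorem 5.4 can be an equality. In the word environment, let $p$ be uniform on words of length 2, and add each such word as a macroaction. Then $\Delta(\tilde p)=0$, and on the support of $p$ the success probability is multiplied by $a^2(b^{-2}+b^{-1})=x^2+1-x$.

## 6. Conclusion

Each of the three lower bounds follows from Jensen's inequality and a bound on a total weight. For learning, that total is a geometric series. For exploration with general skills it is a multiple of the solution density, and for macroactions it is an average of renewal probabilities. It would be interesting to extend the renewal argument to skills whose length depends on the state.

## References

Blackwell, D. and Freedman, D. On the local behavior of Markov transition probabilities. *Annals of Mathematical Statistics*, 39:2123–2127, 1968.

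Davidson, R. Arithmetic and other properties of certain Delphic semigroups. II. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 10:146–172, 1968.

Jiang, Y., Liu, E. Z., Eysenbach, B., Kolter, J. Z., and Finn, C. Learning options via compression. In *NeurIPS*, 2022. arXiv:2212.04590.

Kingman, J. F. C. The stochastic theory of regenerative events. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 2:180–224, 1964.

Li, Z. *The Limits of Temporal Abstractions for Reinforcement Learning with Sparse Rewards*. Thesis, MIT. DSpace handle 1721.1/162720.

Li, Z., Poesia, G., and Solar-Lezama, A. When do skills help reinforcement learning? A theoretical analysis of temporal abstractions. In *ICML*, PMLR 235:28568–28596, 2024. arXiv:2406.07897.

Merhav, N. Refinements and generalizations of the Shannon lower bound via extensions of the Kraft inequality. arXiv:2512.11322, 2025.

Rissanen, J. Tight lower bounds for optimum code length. *IEEE Transactions on Information Theory*, 28(2):348–349, 1982.

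Sutton, R. S., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

Xu, Z., Feng, Y., Dineen, J., Shi, T., Zhao, J., and Zhou, B. Skill reuse as compression in agentic RL. arXiv:2605.31509, 2026.

## Appendix A. Survey of Existing Proofs

The only earlier proofs of these theorems that we know are those of LPS. Li's thesis treats the same subject, but we have seen only its abstract.

- **The main theorem.** LPS argue in two stages. They first compute the cross entropy of $P_+$ against a normalized geometric prior and apply Gibbs' inequality. This gives a bound containing the factor $\log\frac{a}{1-\varepsilon}\big/\log\frac{b}{1-\varepsilon}$. They then prove that this factor is at least $\log a/\log b$ and substitute, which tacitly sets aside the values of $\varepsilon$ where the numerator of (1) is negative. With our weights the factor never appears and signs play no role. All that remains of the second stage is $(1-\varepsilon)^\theta\le1-\varepsilon$.

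  The underlying method is the Kraft-sum argument for one-to-one codes, as presented by Merhav (2025, Section 4.1), who credits the lossless case to Rissanen (1982). For $a=2$, the quantity $L_0\cdot\mathrm{IC}_{A_+}$ is the lossless form of the bound in Merhav's equation (26), after a change of parameter. Our addition is only the choice of exponent.

- **The exploration bound.** Our proof of (2) is essentially that of LPS. For tightness, we keep their idea of skills that either solve a state or leave it in place. They tune the success probability to $\frac{1-\delta}{\delta}p(s)$, which is where their restriction on $\delta$ arises, and they evaluate two series to control the error. We need one linear equation and no tuning.

- **The macroaction bound.** The splitting $\tilde p$ and the reduction to Lemma B.1 below are due to LPS. They prove that lemma by induction on the maximum macroaction length $K$, using a rescaled recurrence, three auxiliary polynomials and a maximization over endpoints. One step needs repair: in their notation, the identity $f_l=(\bar x_K)^lf'_l$ fails in general for $K=3$, $l=2$, although the consequence $f_l\le\bar x_Kf'_l$ that they use is true.

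  We instead recognize their sequence as a renewal sequence. The two estimates in our proof are cases of Kingman's (1964) inequalities. The resulting bound $1-x+x^2$ is familiar from work of Davidson (1968) and Blackwell & Freedman (1968) on the oscillation of Markov transition probabilities. We claim no novelty for the lemma itself.

## Appendix B. Proofs

We use Jensen's inequality in the following form. Let $P$ be a probability mass function, and let $W\ge0$ be positive on the support of $P$, with $\sum_yW(y)\le C<\infty$. Then
$$\mathbb E_{y\sim P}\Big[\log\frac{W(y)}{P(y)}\Big]\le\log C.\tag{3}$$
To verify this, average $\log t\le t-1$ at $t=W(y)/(CP(y))$. This also shows that the expectation exists in $[-\infty,\infty)$.

**Proof of Theorem 4.2.** Since the ratio is defined and $L_+\le L_0$, we have $L_+<\infty$. Write $b=a^\theta$, so that $\theta=\log b/\log a\ge1$. Fix $0<\varepsilon<1$ and put $w=\big(\frac{1-\varepsilon}{a}\big)^\theta$. Then $bw=(1-\varepsilon)^\theta\le1-\varepsilon$. There are $b^n$ action sequences of length $n$, so (3) gives
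$$\mathrm H[P_+]-\theta L_+\log\frac{a}{1-\varepsilon}=\mathbb E_{\sigma\sim P_+}\Big[\log\frac{w^{|\sigma|}}{P_+(\sigma)}\Big]\le\log\sum_{n\ge1}(bw)^n\le\log\frac{1-\varepsilon}{\varepsilon}.\tag{4}$$
Thus every quotient in (1) is at most $\theta L_+/L_0$. Multiplying by $b/(a\theta)$ gives the theorem. $\square$

**Proof of Theorem 5.2.** Write $q=q_{\mathcal M_+,\delta}$ and $Q=\sum_{s\ne g}q(s)=\frac{1-\delta}{\delta}D(\mathcal M_+;\delta)$. If the left side of (2) is infinite, there is nothing to prove. Otherwise (2) is (3) with $P=p$, $W=q$ and $C=Q$.

Now let $S$ be finite. For an integer $n\ge1$, put $n_s=\lfloor np(s)\rfloor$ and add $n^2$ skills. At state $s$, the $i$-th skill outputs a solution to $s$ if $i\le n_s$, and the empty sequence otherwise. For $s\neq g$, conditioning on the first action gives
$$(a+n^2)\,q(s)=(1-\delta)\big(n_s+(n^2-n_s)\,q(s)+r_s\big).$$
Here $r_s=\sum_{c\in A_0}q(T_0(s,c))\in[0,a]$ is the contribution of the base actions, with the convention $q(g)=1$. Solving for $q(s)$,
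$$n\,q(s)=\frac{(1-\delta)\,n\,(n_s+r_s)}{\delta n^2+(1-\delta)n_s+a}\ \longrightarrow\ \frac{1-\delta}{\delta}\,p(s)\qquad(n\to\infty).$$
Since $S$ is finite, $q(s)/Q\to p(s)$ for every $s\ne g$. The difference between the two sides of (2) is the finite sum $\sum_{s:\,p(s)>0}p(s)\log\frac{p(s)}{q(s)/Q}$, which therefore tends to 0. $\square$

Theorem 5.4 needs one fact about random walks.

**Lemma B.1.** *A walk starts at 0 and takes i.i.d. positive integer steps, each equal to 1 with probability $x$. Let $u_l$ be the probability that it visits $l$. Then $u_l\le1-x+x^2$ for all $l\ge1$.*

**Proof.** The walk misses $l$ if it visits $l-1$ and then takes a step longer than 1. This has probability $u_{l-1}(1-x)$. It also misses $l$ if its first step is 1 and the walk formed by its remaining steps misses $l-1$. This has probability $x(1-u_{l-1})$. The first probability is at least $x(1-x)$ if $u_{l-1}\ge x$, and the second is at least $x(1-x)$ otherwise. $\square$

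**Proof of Theorem 5.4.** Write $q_0,q_+$ for the success probabilities and $J_0,J_+$ for the exploration difficulties, all at $\delta=0$. A sequence over $A_+$ solves $s$ exactly when its expansion into base actions does. Let $\tilde q_+(s,l)$ be the sum of $b^{-|\sigma|}$ over those $\sigma\in\mathrm{Sol}_+(s)$ whose expansion has length $l$. Then $\tilde q_+$ and $\tilde q_0$ have the same support, and summing them over $l$ gives $q_+(s)$ and $q_0(s)$ respectively.

Draw actions independently and uniformly from $A_+$. Their expanded lengths form a walk as in Lemma B.1, with $x=a/b$. At most one prefix of the drawn sequence expands to length $l$, so $u_l$ is the sum of $b^{-|\sigma|}$ over all $\sigma$ whose expansion has length $l$. By separability, each such $\sigma$ solves at most one state. Hence
$$\sum_s\tilde q_+(s,l)\le u_l\le1-x+x^2.\tag{5}$$

Take the length splitting $\tilde p(s,l)=p(s)\,\tilde q_+(s,l)/q_+(s)$. We may assume that $J_+$ and $\Delta(\tilde p)$ are finite. Consider the weights
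$$W_1(s,l)=\lambda(l)\,\tilde q_+(s,l),\qquad W_2(s,l)=p(s)\,\frac{\tilde q_0(s,l)}{q_0(s)}.$$
The first has total at most $1-x+x^2$ by (5), and the second has total 1. On the support of $\tilde p$,
$$\frac{W_1}{\tilde p}\cdot\frac{W_2}{\tilde p}=\frac{q_+}{q_0}\cdot\frac{\lambda\,\tilde q_0}{\tilde p}.$$
Take logarithms, average over $\tilde p$, and apply (3) to each factor on the left. This gives
$$J_0-J_+-\Delta(\tilde p)\le\log(1-x+x^2)\le-x(1-x).\qquad\square$$

**Proof of Corollary 5.5.** By assumption 2, the only length splitting is $\tilde p(s,d_0(s))=p(s)$. For each $l$, assumption 3 makes $\tilde p(\cdot,l)$ a multiple of $\tilde q_0(\cdot,l)$. The latter sums to 1 by assumption 1 and separability, so the multiple is $\lambda(l)$. Hence $\Delta(\tilde p)=0$, and Theorem 5.4 gives the claim. $\square$

## Appendix C. Additional Results

### C.1. Stochastic Environments

LPS Theorem F.1 extends the main theorem to stochastic transitions. It redefines $d$ and $P_+$ so that $P_+$ remains a distribution on nonempty action sequences with mean length $L_+$. Nothing else about $P_+$ is used in (4), so our proof covers that extension too.

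### C.2. Skills of Bounded Expressivity

**Theorem C.1** (LPS Theorem F.5). *In Theorem 4.2, suppose each skill has at most $E\ge1$ distinct outputs. Let $h$ be the infimum, over all choices of one base solution per solvable state, of the entropy of the solution chosen for $s\sim p$. Then Theorem 4.2 holds with $\mathrm{IC}_{A_+}(\mathcal M_0;p)$ replaced by*
$$\sup_{0<\varepsilon<1}\frac{h-\log\frac{1-\varepsilon}{\varepsilon}}{L_0\log\frac{aE}{1-\varepsilon}}.$$

**Proof.** Let $\sigma$ be the chosen shortest solution in $\mathcal M_+$ to $s\sim p$, and let $\alpha$ be its expansion into base actions starting from $s$. The pair $(\sigma,\alpha)$ has entropy at least $h$, and it takes at most $(bE)^n$ values with $|\sigma|=n$. The weight $w=\big(\frac{1-\varepsilon}{aE}\big)^\theta$ satisfies $bEw=(1-\varepsilon)^\theta E^{1-\theta}\le1-\varepsilon$. Giving each pair the weight $w^{|\sigma|}$ in (3) yields
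$$h-\theta L_+\log\frac{aE}{1-\varepsilon}\le\log\frac{1-\varepsilon}{\varepsilon}.$$
So the supremum is at most $\theta L_+/L_0$, and we multiply by $b/(a\theta)$ as before. $\square$

### C.3. Improving Exploration Without Merging Solutions

LPS reuse their tightness construction to prove their Theorem 5.4. That result also has a direct proof. Its hypotheses include a finite state space and $\max_sp(s)<\delta<1$, so it is a case of the following statement.

**Theorem C.2.** *Let $\mathcal M_0$ be solution-separable, let $0<\delta<1$, and let $p$ have finite support of size at least 2. Then some skill augmentation strictly decreases $J_{\rm explore}(\,\cdot\,;p,\delta)$ and admits pairwise distinct shortest solutions to the states in the support of $p$.*

**Proof.** We have $q_{\mathcal M_0,\delta}(s)\le1-\delta$, with equality only if every single action solves $s$. By separability, at most one state has this property. Hence $J_{\rm explore}(\mathcal M_0;p,\delta)>-\log(1-\delta)$.

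Add $K$ copies of a skill that solves every solvable state. Each such state then has success probability at least $(1-\delta)K/(a+K)$, so the difficulty strictly decreases for large $K$. Once $K$ is at least the size of the support, different copies serve as distinct solutions of length 1. $\square$
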